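# BAYES ESTIMATES IN SMOOTH, POSSIBLY SINGULAR MODELS UNDER ALMOST EVERY TRUE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We consider a possibly incorrect model for i.i.d. observations with a compact semialgebraic parameter set in $R^d$ and a log-likelihood having $100(d+1)$ suitably dominated derivatives. The prior density is a smooth positive function times a semialgebraic one. One further condition is imposed, which holds if the derivatives are bounded or the densities are analytic. We do not assume identifiability, nonsingular information, or a unique or interior pseudotrue parameter.

We prove that for almost every true distribution, in the sense of prevalence, the Bernstein–von Mises theorem holds for all smooth parameters that are Lipschitz functions of the log density. Their pseudo-Bayes estimators under power-type losses have a possibly degenerate normal limit, whose covariance can be estimated from the posterior. For bounded derivatives and for curved exponential families, the posterior mean of every smooth function, identified or not, is asymptotically normal about a deterministic sequence. With only $d-1$ derivatives these conclusions can fail, even though the MLE remains asymptotically normal.

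*Key words and phrases.* Incorrect parametric models, singular models, Bernstein–von Mises theorem, prevalence, Sard's theorem.

## 1. Introduction

Under an incorrect model the posterior concentrates on the set $\Theta_G$ of parameters closest to the true distribution $G$ in Kullback–Leibler divergence [Berk (1966)]. Bunke and Milhaud (1998) exhibited two kinds of behavior of Bayes estimators. If $\Theta_G$ is one interior point with nonsingular information matrices, they are asymptotically normal, as the MLE is [Huber (1967)]. In an example where $\Theta_G$ has two points, they fluctuate forever. The first result has been developed by Kleijn and van der Vaart (2012) and Miller (2021), for boundary points by Bochkina and Green (2014), and for log-concave posteriors by Brunel (2026).

Mixtures, latent variable models and neural networks often lie outside this theory. Watanabe (2009, 2010) obtained nonnormal limits for analytic singular models, assuming in the incorrect case that the excess divergence dominates the variance of the log-likelihood ratio; see also Jin (2026). Chen, Christensen and Tamer (2018) obtained Bernstein–von Mises results without identifiability. They assume a reduced parameter in which the likelihood is locally quadratic and the induced prior is well behaved.

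Minimization problems, on the other hand, are known to be regular after almost every linear perturbation. This follows from the theorem of Alexandrov (1939), and finer semialgebraic versions are due to Bolte, Daniilidis and Lewis (2011) and Drusvyatskiy, Ioffe and Lewis (2016). Such results essentially settle the generic behavior of the MLE in curved exponential families. They do not settle that of the posterior, which also depends on the prior volumes of sets of near-minimizers.

We ask which of the two behaviors found by Bunke and Milhaud is typical when the model is fixed, however singular, and $G$ varies.

1. Is the posterior of an identified parameter asymptotically normal?
2. Are Bayes estimators equivalent to the MLE, and is there a pivot that needs no knowledge of the singularities?
3. How does the posterior mean of an unidentified parameter fluctuate?
4. How much smoothness is needed?

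Under assumptions A1–A3 below, Theorem 2.1 shows that at almost every $G$ the model and the prior behave like a regular model of some dimension $r\le d$ with a flat prior. Theorems 2.2 and 4.1 then answer the first two questions. Theorem 4.2 answers the third under a stronger form of A3. Section 3 shows that the number of derivatives must grow linearly with $d$. The main proof adapts Yomdin's (1983) approach to Sard's theorem, by piecewise polynomial approximation, to Laplace integrals.

Unlike Bunke and Milhaud, we treat only compact parameter sets. We claim no uniformity in $G$, and nothing for an individual $G$ such as a member of the model.

Let $X_1,X_2,\dots$ be i.i.d. with distribution $G\ll\mu$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$, and let $G_n$ be their empirical distribution. The model has positive densities $p_\theta$, $\theta\in\Theta$. With a fixed $\theta_0$, put
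$$\ell_x(\theta)=\log\frac{p_\theta(x)}{p_{\theta_0}(x)},\qquad \ell_\nu=\int\ell_x\,\nu(dx),\qquad f=\ell_G,\qquad f_n=\ell_{G_n},\qquad K=\max_\Theta f-f .$$
Thus $K$ is the excess divergence and $\Theta_G=\{K=0\}$. Let $\theta_G$ be any point of $\Theta_G$. For a prior $\xi$, the posterior $P_n$ and its deterministic counterpart $P_n^0$ are
$$dP_n\propto e^{nf_n}d\xi,\qquad dP_n^0\propto e^{-nK}d\xi .$$
We write $E_n,\operatorname{Cov}_n$ and $E_n^0,\operatorname{Cov}_n^0$ accordingly. The letter $c$ denotes positive constants that may depend on the model, the prior and $G$.

EXAMPLE 1. Let $p_\theta$ be a finite mixture of normal densities with unit variance. Let $G$ be concentrated on an interval of length 2, with mean $m$ in the range of the locations, and let $q$ be the density of $\mathcal N(m,1)$. Hoeffding's lemma gives $\int (p_\theta/q)\,dG\le1$. By Jensen's inequality, $\Theta_G$ contains every parameter representing $q$. It is therefore a continuum meeting the boundary, and no perturbation of $G$ within the interval removes the singularity.

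## 2. The posterior distribution

Let $k=100(d+1)$; this constant has not been optimized. Write $\|\cdot\|_j$ for the norm of $C^j([0,1]^d)$ and $\|\cdot\|_\infty$ for the supremum norm on $\Theta$.

**A1:** $\Theta\subset[0,1]^d$ is compact and semialgebraic. The prior is $d\xi=w\,d\lambda$, where $w\in C^k$ is positive and $\lambda$ is a finite measure on $\Theta$ with a semialgebraic Lebesgue density. For some $b$, every ball of radius $s\le1$ centered in $\Theta$ has $\lambda$-measure at least $cs^b$.

**A2:** $\ell_x(\theta)$ has a measurable extension to $\mathcal X\times[0,1]^d$ with $\|\ell_x\|_k\le C(x)$, where $C\ge1$ is finite and measurable. The true distribution belongs to $\mathcal G=\{G\ll\mu:\int C^4dG<\infty\}$.

**A3:** There is a family $\mathcal M\subset\mathcal G$ with $\sup_{\nu\in\mathcal M}\int C^4d\nu<\infty$ such that, for $\mu$-almost all $x$ and all $\theta,\theta'\in\Theta$,
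$$|\ell_x(\theta)-\ell_x(\theta')|\le C(x)\rho(\theta,\theta'),\qquad \rho(\theta,\theta'):=\sup_{\nu\in\mathcal M}|\ell_\nu(\theta)-\ell_\nu(\theta')| .$$

Roughly, A3 says that parameters are not distinguished only by extreme observations. Let $\mathcal B$ be the absolutely convex hull of $\{\ell_\nu:\nu\in\mathcal M\}$. Theorem 4.2 alone uses a stronger condition.

**A3\*:** A3 holds and, for $\mu$-almost all $x$, $\ell_x/C(x)$ lies in the $\|\cdot\|_\infty$-closure of $\mathcal B$.

REMARK 1. After multiplying $C$ by a constant, A3\* follows from A2 in two cases. If $C$ is bounded, take $\mathcal M=\mathcal G$. Almost every $\ell_x$ lies in the essential range of $x\mapsto\ell_x\in C(\Theta)$, so it is a limit of functions $\ell_\nu$. If the $\ell_x$ span a finite-dimensional space, as in curved exponential families, take finitely many $\ell_\nu$ with the same span as the essential range.

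For positive analytic densities, Lemma A.9 gives A2 and A3 with a finite $\mathcal M$. This covers normal location mixtures on the whole line, with $C(x)=ce^{c|x|}$. The normalization of $p_\theta$ is never used, so $\mathcal X$ may be any set carrying the true distribution.

DEFINITION. A statement holds for *almost every* $G$ if there are finitely or countably many $\nu_j\in\mathcal M$ and summable $a_j>0$ with the following property. For every $G_0\in\mathcal G$ and every $\gamma>0$, the statement holds with probability one for
$$G=\frac{G_0+\gamma\sum_j a_jU_j\nu_j}{1+\gamma\sum_j a_jU_j},\qquad U_j\ \text{i.i.d. uniform on }[0,1]. \tag{2.1}$$

This is a form of prevalence [Hunt, Sauer and Yorke (1992); for convex sets, Anderson and Zame (2001)]. If $\mathcal M=\{\nu_1,\dots,\nu_m\}$, our proofs allow $a_j=1$. The results then hold for the normalization of $G_0+\sum t_j\nu_j$, for every $G_0$ and Lebesgue-almost all $t\in(0,\infty)^m$.

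We call $\varphi:[0,1]^d\to R^q$ *identified* if it is $C^2$ and Lipschitz on $\Theta$ with respect to $\rho$. Let $[\varphi]$ be $\|\varphi\|_2$ plus the Lipschitz constant. Examples are the $\ell_x$, smooth functions of finitely many of them, and $\int Tp_\theta\,d\mu$ when $\int|T|C^2\sup_\theta p_\theta\,d\mu<\infty$.

THEOREM 2.1. *Under* A1–A3, *for almost every $G$ there are an integer $r$ with $0\le r\le d$ and an identified $v$ with values in $R^r$, such that $|v|^2\le cK$ and the following hold.*

(i) *For $t\in R^r$,*
$$\max_\Theta\,(t\cdot v-K)=\tfrac12|t|^2+O(|t|^{5/2}). \tag{2.2}$$

(ii) *For every identified $\varphi$ there are a unique vector $\varphi_G$ and a unique $q\times r$ matrix $\dot\varphi$ with*
$$|\varphi-\varphi_G-\dot\varphi v|\le c[\varphi]K^{3/5}\ \text{ on }\Theta,\qquad|\dot\varphi|\le c[\varphi]. \tag{2.3}$$

(iii) *Uniformly for $|y|\le\log n$,*
$$E_n^0\exp(\sqrt n\,y\cdot v)=(1+o(1))\,e^{|y|^2/2}. \tag{2.4}$$

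*The exceptional set, $r$ and $v$ do not depend on $w$.*

PROOF. The details are in Appendix A.1. On a grid of mesh $1/N$ we replace the log-likelihood by Taylor polynomials, and we replace the exponential function by a piecewise polynomial. The maximum and the Laplace integral are then built from polynomially many functions of bounded complexity. Each of them is smooth, with controlled derivatives, near most points (Lemma A.2). By the Borel–Cantelli lemma, almost every $G$ is such a point for all of them at all fine dyadic scales (Lemma A.3). Comparing consecutive scales gives (i) and (ii) (Lemmas A.4 and A.6). Taking $N$ to be a small power of $n$ gives (iii) (Lemma A.7). □

By (2.3), all points of $\Theta_G$ give the same distribution. Define the *score* $S(x)=\dot\ell_x^{\,T}\in R^r$. It is measurable, with $|S|\le cC$ and $\int S\,dG=0$ (Lemma A.6). Put
$$\bar S_n=\frac1n\sum_{i=1}^nS(X_i),\qquad I_G=\int SS^TdG .$$

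THEOREM 2.2. *Under* A1–A3, *for almost every $G$ the following hold a.s.*

(i) *For every identified $\varphi$, the posterior law of $\sqrt n(\varphi-\varphi_G-\dot\varphi\bar S_n)$ converges to $\mathcal N(0,\dot\varphi\dot\varphi^T)$, weakly and with all moments.*

(ii) *For every identified $\varphi$ and every MLE $\tilde\theta_n$, we have $\varphi(\tilde\theta_n)=\varphi_G+\dot\varphi\bar S_n+o(n^{-1/2})$.*

(iii) *For every continuous $g$, $E_ng-E_n^0g\to0$. Hence the accumulation points of the posterior are those of the deterministic sequence $P_n^0$.*

(iv) *The marginal likelihood satisfies*
$$\int\prod_{i=1}^np_\theta(X_i)\,d\xi(\theta)=(1+o(1))\prod_{i=1}^np_{\tilde\theta_n}(X_i)\int e^{-nK}d\xi .$$

PROOF. Put $W_n=\sqrt n\bar S_n$, which is a.s. $O(\sqrt{\log\log n})$. By Lemma A.8, a.s. for large $n$,
$$n(f_n-f_n(\theta_G))=\sqrt n\,W_n\cdot v-nK+\eta_n,\qquad|\eta_n|\le cn^{-1/10}(\log n)^2(1+nK)^{3/5}. \tag{2.5}$$
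Let $D_n=\{nK>(\log n)^2\}$ and fix $y\in R^r$. Off $D_n$, $\eta_n\to0$ uniformly. On $D_n$, both $\eta_n$ and $\sqrt n(W_n+y)\cdot v$ are uniformly $o(nK)$. By A1, $Z_n:=\int e^{-nK}d\xi\ge cn^{-b}$. So the contribution of $D_n$ to the next integral, with or without $\eta_n$, is $o(n^{-m}Z_n)$ for every $m$. Now (2.4) gives
$$\int\exp\{\sqrt n\,y\cdot v+n(f_n-f_n(\theta_G))\}\,d\xi=(1+o(1))Z_ne^{|W_n+y|^2/2}. \tag{2.6}$$
Dividing by the case $y=0$, we obtain
$$E_ne^{y\cdot(\sqrt nv-W_n)}\to e^{|y|^2/2},\qquad E_n(\sqrt nK^{3/5})^m\to0\quad(m>0). \tag{2.7}$$
With (2.3), this proves (i). For positive $g\in C^k$, (2.6) also holds for the prior $g\,d\xi$. Taking ratios gives (iii) for such $g$, and the general case follows by linearity and uniform approximation.

The right side of (2.5), with or without $\eta_n$, is negative on $D_n$ and zero at $\theta_G$. Hence $\tilde\theta_n\notin D_n$, and $\tilde\theta_n$ maximizes $\bar S_n\cdot v-K$ up to $o(1/n)$. Lemma A.5 gives $v(\tilde\theta_n)=\bar S_n+o(n^{-1/2})$, and (2.3) gives (ii). By (2.2), the maximum of (2.5) is $|W_n|^2/2+o(1)$. Together with (2.6), this gives (iv). □

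## 3. Normality of the MLE versus nonnormality of Bayes estimators

The classical theory needs two or three derivatives in every dimension. Here no fixed number suffices. The example uses the idea behind Whitney's (1935) counterexample on critical values.

THEOREM 3.1. *For every $d\ge3$ there are $y,z\in C^{d-1}([0,1]^d)$ such that the model $\mathcal N((y(\theta),z(\theta)),I_2)$, with the uniform prior on $[0,1]^d$, has the following properties. They hold for Lebesgue-almost every $a\in(0,1)$ and every $G$ with a Lebesgue density, finite second moments and mean $(a,a')$, $a'<0$.*

1. *With probability tending to one, the MLE of $y$ is the first coordinate of the sample mean.*
2. *Along a subsequence, $\sqrt n(E_ny-a)$ converges in distribution to a nondegenerate law that is not normal.*

The proof is in Appendix A.3. This model satisfies A1, A3\*, and A2 with $d-1$ in place of $k$, and $y$ is identified. The pseudotrue distribution is unique, and $K\ge\frac12[(y-a)^2+z^2]$. Thus uniqueness, quadratic growth and normality of the MLE do not imply normality of the Bayes estimator, even for almost every $G$.

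## 4. Limit distributions and pivots

For $\varphi$ with values in $R^q$, put $\hat\psi_n(x)=n\operatorname{Cov}_n(\varphi,\ell_x)$. Let $\hat\Sigma_n$ be the empirical covariance matrix of $\hat\psi_n(X_1),\dots,\hat\psi_n(X_n)$. This is the infinitesimal jackknife of Giordano and Broderick (2023), who proved its consistency at a unique nondegenerate pseudotrue parameter. Computing it requires neither $r$ nor $v$.

### 4.1. Identified parameters

A pseudo-Bayes estimator $\hat\varphi_n$ minimizes $E_nL(t,\varphi)$ over $t$ in a subset of $R^q$ containing $\varphi(\Theta)$.

**A4:** $L$ is measurable, and $c_1|t-s|^a\le L(t,s)\le c_2|t-s|^a$ for some $a,c_1,c_2>0$. For each $s_0$ there is a nonsingular matrix $M$ with $L(t,s)/|M(t-s)|^a\to1$ as $t,s\to s_0$, $t\ne s$.

THEOREM 4.1. *Under* A1–A4, *for almost every $G$, every identified $\varphi$ and every pseudo-Bayes estimator,*
$$\hat\varphi_n=\varphi_G+\dot\varphi\bar S_n+o(n^{-1/2}),\qquad\hat\Sigma_n\to\Sigma:=\dot\varphi I_G\dot\varphi^T\qquad a.s.$$
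*Hence $\sqrt n(\hat\varphi_n-\varphi_G)\Rightarrow\mathcal N(0,\Sigma)$. If $\Sigma$ is nonsingular, then*
$$\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\varphi_n-\varphi_G)\Rightarrow\mathcal N(0,I_q).$$

PROOF. Put $T_n=\sqrt n(\hat\varphi_n-\varphi(\tilde\theta_n))$ and $Y_n=\sqrt n(\varphi-\varphi(\tilde\theta_n))$. By Theorem 2.2, a.s. $Y_n$ converges under the posterior, with all moments, to $Z\sim\mathcal N(0,\dot\varphi\dot\varphi^T)$. Comparison with the decision $\varphi(\tilde\theta_n)$ gives $c_1E_n|T_n-Y_n|^a\le c_2E_n|Y_n|^a$, so $T_n$ is bounded. If $T$ is an accumulation point, the same comparison, A4 and uniform integrability give
$$E|M(T-Z)|^a\le E|MZ|^a .$$
By Anderson's (1955) inequality, $|M(T-Z)|$ is stochastically at least as large as $|MZ|$. The two therefore have the same law, and their second moments show that $T=0$. Theorem 2.2(ii) now gives the expansion.

By (2.7), $n\operatorname{Cov}_n(v)\to I_r$ and $nE_nK^{6/5}\to0$. Applying (2.3) to $\varphi$ and $\ell_x$ gives $\hat\psi_n(x)=\dot\varphi S(x)+o(1)C(x)$, uniformly in $x$ outside a null set. The strong law, the central limit theorem and Slutsky's lemma finish the proof. □

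REMARK 2. The matrix $\Sigma$ takes the place of the sandwich covariance. It is singular, for instance, when $q>r$. In its null directions the estimation error is $o_P(n^{-1/2})$.

### 4.2. Arbitrary parameters

The next theorem applies in particular to $\varphi(\theta)=\theta$, whose posterior need not concentrate at a point. Put
$$m_n=E_n^0\varphi,\qquad\psi_n(x)=n\operatorname{Cov}_n^0(\varphi,\ell_x),\qquad\Sigma_n=\operatorname{Cov}_G\psi_n(X_1).$$
These quantities are deterministic. We do not assert that they converge.

THEOREM 4.2. *Under* A1, A2 *and* A3\*, *for almost every $G$ and every $\varphi\in C^k$,*
$$E_n\varphi=m_n+\int\psi_n\,d(G_n-G)+O_P(n^{-7/10}). \tag{4.1}$$
*The bounded Lipschitz distance between the law of $\sqrt n(E_n\varphi-m_n)$ and $\mathcal N(0,\Sigma_n)$ tends to zero, and $\hat\Sigma_n-\Sigma_n\to0$ in probability. If the eigenvalues of $\Sigma_n$ are bounded away from zero, then*
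$$\sqrt n\,\hat\Sigma_n^{-1/2}(E_n\varphi-m_n)\Rightarrow\mathcal N(0,I_q).$$

The proof is in Appendix A.4.

## APPENDIX

### A.1. Proof of Theorem 2.1

Throughout, $N$ is a power of two and
$$\Lambda=N^{4d+4},\qquad\varepsilon=\Lambda^{-24},\qquad h(g)=\max_\Theta g .$$
Note that $N^{d-k}\le\varepsilon$. Divide $[0,1]^d$ into closed cubes $Q$ of side $1/N$, and keep those meeting $\Theta$. Let $P_Qg=\sum_{|\alpha|<k}g_{Q\alpha}\zeta^\alpha$ be the Taylor polynomial of $g$ at the lower corner of $Q$, in the rescaled coordinate $\zeta\in[0,1]^d$. Then $|g_{Q\alpha}|\le\|g\|_k$, and $|g-P_Qg|\le c\|g\|_kN^{-k}$ on $Q$.

We first choose the perturbation (2.1). Put $e_j=\gamma a_j\ell_{\nu_j}$ and $t\cdot e=\sum t_je_j$.

LEMMA A.1. *The $\nu_j$, $a_j$ and index sets $J_N$ with $\#J_N\le cN^d$ can be chosen so that every $u\in\mathcal B$ has a vector $\tau_N(u)\in R^{J_N}$ with*
$$\max_j|\tau_N(u)_j|\le cN^{d+1},\qquad\|u-\tau_N(u)\cdot e\|_\infty\le c\varepsilon .$$

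PROOF. For finite $\mathcal M$ this is clear. In general, the vectors $(P_Q\ell_\nu)_Q$, $\nu\in\mathcal M$, form a bounded set whose span has dimension at most $cN^d$. Choose a basis among them whose absolute determinant is at least half the supremum. Index its measures by a new set $J_N$, and give them weights $a_j=N^{-d-1}$. These weights are summable over dyadic $N$.

By Cramer's rule, $(P_Qu)_Q$ is a combination of the basis with coefficients bounded by 2. The same combination of the $\ell_{\nu_j}$ differs from $u$ by at most $cN^{d-k}$. □

Give $R^{J_N}$ the norm $|t|_N=N^{-2d-1}\sum|t_j|$, so that $|\tau_N(u)|_N\le c$. Derivatives $D^j$ in $t$ are measured in this norm. Let $\mathcal T_N=\{|t|_N\le1/\Lambda\}$.

"Definable" will refer to the o-minimal structure $R_{\rm an,exp}$ [van den Dries and Miller (1994)], which contains the semialgebraic sets and the logarithm. We use three standard facts [van den Dries (1998)]:

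- A definable function is $C^3$ off a closed nowhere dense definable set.
- Nowhere dense definable sets are Lebesgue null.
- The number of connected components is bounded in a definable family of sets.

We also use the theorem of Comte, Lion and Rolin (2000). For a globally subanalytic family of sets of finite volume, the volume is a polynomial in globally subanalytic functions of the parameter and their logarithms. Applied to subgraphs, it shows that finite integrals of nonnegative semialgebraic functions are definable in their parameters.

The next lemma is a covering argument of the kind developed in Yomdin and Comte (2004).

LEMMA A.2. *For a definable family of functions $\Gamma:[-1,2]^m\to R$ there is a constant $c$ with the following property. If a member satisfies $|\Gamma|\le M$ and $0<\kappa<1$, then every point of $[0,1]^m$ outside a set of measure $c\kappa$ is the center of an open cube of side $2\kappa$ on which $\Gamma$ is $C^3$ and*
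$$|\partial^\alpha\Gamma|\le cM\kappa^{-|\alpha|},\qquad 1\le|\alpha|\le3 .$$

PROOF. Extend $\Gamma$ by zero. Let $Z$ be the set of points near which it is not $C^3$, and let $Y_\alpha$ be the open subset of $Z^c$ where $|\partial^\alpha\Gamma|>M(6/\kappa)^{|\alpha|}$. No closed cube of side $\kappa$ lies in $Y_\alpha$. Otherwise $\partial^\alpha\Gamma$ would have constant sign on it, and the $\alpha$th difference with step $\kappa/3$ would exceed $2^{|\alpha|}M$ in absolute value. So every bad point is within sup-distance $2\kappa$ of $T=Z\cup\bigcup_\alpha\partial Y_\alpha$. The sets $T$ are closed and nowhere dense, and form a definable family.

Take a grid of mesh $\kappa$ with no vertex in $T$. If a grid cube meets $T$, choose a face of least dimension that meets $T$. This face has dimension at least one, and its relative boundary misses $T$. It therefore contains a whole component of the intersection of $T$ with its affine hull. There are $O(\kappa^{1-m})$ such affine hulls, each with boundedly many components, and each component serves at most $2^m$ cubes. Thus $T$ meets $O(\kappa^{1-m})$ cubes, and its $2\kappa$-neighborhood has measure $O(\kappa)$. □

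Put $F=\ell_{G_0}+\sum U_je_j$ and $F_t=F+t\cdot e$.

LEMMA A.3. *For almost every $U$ and all large $N$ there are $C^3$ functions $H$, $\vartheta$ and $A_{\beta,g}$ on $\mathcal T_N$, where $\vartheta$ takes values in $\Theta$, $1\le\beta\le1/\varepsilon$ and $g\in C^k$, with the following properties.*

(a) *Both $h(F_t)$ and $F_t(\vartheta(t))$ equal $H(t)+O(\varepsilon)$. Moreover $|D^jH|+|D^j\vartheta|\le c\Lambda^j$ for $1\le j\le3$, and $D^2H$ has rank at most $d$.*

(b) *$A_{\beta,1}>0$, $|D^jA_{\beta,g}|\le c\|g\|_k\Lambda^jA_{\beta,1}$ for $0\le j\le3$, and*
$$\Big|\int ge^{\beta(F_t-H(t))}d\lambda-A_{\beta,g}(t)\Big|\le c\|g\|_k\,\beta\varepsilon\,A_{\beta,1}(t).$$

PROOF. *Step 1: the test functions.* For all choices $U_j\in[-1,2]$, the norm $\|F\|_k$ is bounded by a constant. Hence $|P_QF|\le c_0$ on $Q$. Define knots
$$s_0=0,\qquad s_1=\varepsilon/N,\qquad s_{i+1}=(1+1/N)s_i\quad(i\ge1),$$
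stopping once $2c_0$ is exceeded. There are $O(N\log N)$ of them. Fix an integer $p\ge k(b+1)$ and put $\delta=N^{-p-d-2}$.

For a polynomial $P$ of degree less than $k$, let $m_Q(P)$ be its maximum on $\Theta\cap Q$, and $\vartheta_Q(P)$ its lexicographically first maximizer there. For cubes $Q,Q'$ and polynomials $P,P'$, put $z=m_Q(P)-P'$ and
$$V^{QQ'}_{ij\alpha}=\delta+\int_{Q'\cap\{s_i\le z<s_{i+1}\}}\Big(\frac{s_{i+1}-z}{s_{i+1}-s_i}\Big)^j\zeta^\alpha\,d\lambda,\qquad0\le j<p,\quad|\alpha|<k .$$
The test functions are $m_Q(P)$, the coordinates of $\vartheta_Q(P)$, the sign of $m_Q(P)-m_{Q'}(P')$, and $\log V^{QQ'}_{ij\alpha}$. They are evaluated at $P=P_QF_t$ and $P'=P_{Q'}F_t$.

There are $O(N^{2d+1}\log N)$ test functions, each bounded by $c\log N$. Regarding the cubes, the knots and $\delta$ as parameters, we see that they belong to finitely many definable families, independent of $N$.

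*Step 2: their smoothness.* Fix a test function $\Gamma$. The linear map $t\mapsto(P_Q(t\cdot e),P_{Q'}(t\cdot e))$ on $R^{J_N}$ has bounded rank. If the rank is zero, $\Gamma$ is constant in $t$. Otherwise choose columns, indexed by $I\subset J_N$, that form a basis of the range with maximal absolute determinant. By Cramer's rule, each $t$ has the same image as a vector $t'\in R^I$, linear in $t$, with $\max|t'_i|\le\sum|t_j|$.

Condition on the $U_j$, $j\notin I$. As a function of $(U_i)_{i\in I}$, $\Gamma$ lies in one of finitely many fixed definable families, with the coefficients of the affine substitution as further parameters. Apply Lemma A.2 with $\kappa=N^{-2d-2}$, noting that $\sum|t_j|\le\kappa/N$ on $\mathcal T_N$. Except with probability $c\kappa$, $\Gamma$ is $C^3$ in $t$ near $\mathcal T_N$, and
$$|D^j\Gamma|\le c\log N\,(N^{2d+1}/\kappa)^j\le c\Lambda^j,\qquad1\le j\le3 .$$
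The probability that some test function fails is $O(N^{-1}\log N)$, which is summable over dyadic $N$. So a.s. none fails for large $N$. In that case the signs are constant near $\mathcal T_N$, and $|D^jV|\le c\Lambda^jV$ for each $V$.

*Step 3: proof of* (a). Choose $Q$ maximizing $m_Q(P_QF)$. Since the signs are constant, it remains maximal near $\mathcal T_N$. Put $H(t)=m_Q(P_QF_t)$ and $\vartheta(t)=\vartheta_Q(P_QF_t)$. Only the rank needs an argument. We have $H(t')\ge P_QF_{t'}(\vartheta(t))$, with equality at $t'=t$. Hence $DH(t)=(P_Qe_j(\vartheta(t)))_j$ lies in a fixed polynomial image of $R^d$, so its derivative has rank at most $d$.

*Step 4: proof of* (b). On each $\Theta\cap Q'$ put $z=H(t)-P_{Q'}F_t$. Then $0\le z\le2c_0$ and $z=H(t)-F_t+O(\varepsilon)$. Within distance $\varepsilon$ of a maximizer of $F_t$ we have $z\le c\varepsilon$. Therefore
$$J:=\int e^{-\beta z}d\lambda\ge c\varepsilon^b .$$
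For $s_i\le z<s_{i+1}$,
$$e^{-\beta z}=\sum_{j\ge0}\gamma_{ij}\Big(\frac{s_{i+1}-z}{s_{i+1}-s_i}\Big)^j,\qquad\gamma_{ij}=e^{-\beta s_{i+1}}\frac{(\beta(s_{i+1}-s_i))^j}{j!}.$$
The coefficients are nonnegative, $\sum_j\gamma_{ij}\le1$, and the choice of knots gives
$$\sum_{j\ge p}\gamma_{ij}\le e^{-\beta s_i}\frac{(\beta(s_{i+1}-s_i))^p}{p!}\le N^{-p}.$$
Define
$$A_{\beta,g}=\sum_{Q',\,i,\,j<p,\,\alpha}g_{Q'\alpha}\,\gamma_{ij}\,V^{QQ'}_{ij\alpha}.$$
Since $V^{QQ'}_{ij\alpha}\le V^{QQ'}_{ij0}$, Step 2 gives the bounds on $D^jA_{\beta,g}$.

The truncation of the series and the terms $\delta$ cause an error of at most $c\|g\|_kN^{-p}\le c\|g\|_k\varepsilon J$. In particular, $A_{\beta,1}=(1+O(\varepsilon))J$. Replacing $g$ and $F_t$ by their Taylor polynomials causes an error of at most $c\|g\|_k\beta\varepsilon J$. This proves (b). □

Fix such a $U$ from now on. By (2.1), $F$ is a positive multiple of $f$. Divide $F$, the $e_j$ and $H$ by this factor, and rescale $\beta$ and $\tau_N$ accordingly. We may then use both lemmas with $F=f$. We shall use (b) only for $\beta=n$, with $N$ the largest power of two such that $\Lambda^7\le n$. For this choice,
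$$\Lambda\asymp n^{1/7},\qquad n\varepsilon\asymp n^{-17/7},\qquad A_{n,w}\ge cA_{n,1}. \tag{A.1}$$
The last inequality follows, for large $n$, from (b) with $g=w$ and $g=1$.

Let $\mathcal E$ be the span of $\mathcal B$, and put $\|u\|=\inf\{s>0:u\in s\mathcal B\}$. Extend $\tau_N$ to $\mathcal E$ by scaling. Put $\sigma_N=\Lambda^{-6}$. The ratio $\sigma_{2N}/\sigma_N$ is a constant less than one.

LEMMA A.4. *There are $r\le d$ and $u_1,\dots,u_r\in\mathcal E$ such that $v=(u_i-u_i(\theta_G))_{i\le r}$ satisfies* (2.2), $|v|^2\le cK$ *and*
$$\rho(\theta,\theta')\le c\big(|v(\theta)-v(\theta')|+K(\theta)^{3/5}+K(\theta')^{3/5}\big). \tag{A.2}$$

PROOF. Fix $m$ and let $g_1,\dots,g_m\in\mathcal B$. Let $R_N(s)$ be the second-order Taylor polynomial at zero of $H(\sum s_i\tau_N(g_i))$. Since $\varepsilon\le\Lambda^3\sigma_N^3=\sigma_N^{5/2}$, Lemma A.3(a) gives
$$h\Big(f+\sum s_ig_i\Big)=R_N(s)+O(\sigma_N^{5/2}),\qquad|s|\le\sigma_N,$$
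uniformly in the $g_i$. Comparing on $|s|\le\sigma_{2N}$, we find that the coefficients of degree $j$ of $R_N-R_{2N}$ are $O(\sigma_N^{5/2-j})$. These bounds are geometrically summable. Hence $R_N$ tends to a polynomial $R$ with uniformly bounded coefficients and Hessian of rank at most $d$. Choosing $N$ with $\sigma_{2N}<|s|\le\sigma_N$ gives
$$h\Big(f+\sum s_ig_i\Big)=R(s)+O(|s|^{5/2}).$$

Second-order expansions are unique. Those obtained for different $g_i$ therefore define one linear form and one quadratic form on $\mathcal E$. The linear form is $u\mapsto u(\theta_G)$, because $h(f+su)\ge h(f)+su(\theta_G)$ for both signs of $s$. The quadratic form is nonnegative by convexity, and has rank $r\le d$. So there is a linear surjection $u\mapsto\dot u\in R^r$, bounded on $\mathcal B$, with
$$\max_\Theta\,(u-u(\theta_G)-K)=\tfrac12|\dot u|^2+O(\|u\|^{5/2}),\qquad u\in\mathcal E. \tag{A.3}$$
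For $\|u\|$ bounded away from zero this estimate is trivial.

Choose $u_i$ such that $\dot u_i$ is the $i$th unit vector. Then (2.2) follows. Since $v$ is bounded, $t\cdot v-K\le c|t|^2$ for all $t$, and $t=v/(2c)$ gives $|v|^2\le4cK$.

For $u\in\mathcal B$ and $s>0$, apply (A.3) to $\pm s(u-\sum(\dot u)_iu_i)$. This gives
$$s\,|u-u(\theta_G)-\dot u\cdot v|\le K+cs^{5/2}.$$
Optimizing in $s$ yields $|u-u(\theta_G)-\dot u\cdot v|\le cK^{3/5}$, and (A.2) follows. □

The function $v$ is identified, since every element of $\mathcal E$ is.

LEMMA A.5. *If $|t|^{5/4}\le\eta\le1$, $\eta>0$, and $\theta$ maximizes $t\cdot v-K$ up to $\eta^2$, then $|v(\theta)-t|\le c\eta$ and $K(\theta)\le c(|t|+\eta)^2$.*

PROOF. By (2.2), at $\theta$ and for $|s|=\eta$,
$$t\cdot v-K\ge\tfrac12|t|^2-c\eta^2,\qquad(t+s)\cdot v-K\le\tfrac12|t+s|^2+c\eta^2 .$$
Subtraction gives $s\cdot(v-t)\le c\eta^2$, which is the first assertion. The second follows from $K\le t\cdot v+c\eta^2$. □

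LEMMA A.6. *Assertion* (ii) *of Theorem* 2.1 *holds. The score is measurable and has mean zero.*

PROOF. We may take $\varphi$ real with $[\varphi]\le1$. Write $\sigma=\sigma_N$. For $t\in R^r$ with $|t|\le c\sigma$, put $\theta_N(t)=\vartheta(\sum t_i\tau_N(u_i))$. By Lemma A.3(a), this point maximizes $t\cdot v-K$ up to $O(\varepsilon)$. Lemma A.5 gives
$$v(\theta_N(t))=t+O(\sigma^{5/4}),\qquad K(\theta_N(t))=O(\sigma^2).$$
If $K(\theta)\le\sigma^2$, then $|v(\theta)|\le c\sigma$, and (A.2) gives $\rho(\theta,\theta_N(v(\theta)))=O(\sigma^{6/5})$. The second derivatives of $\varphi\circ\theta_N$ are $O(\Lambda^2)$, and $\Lambda^2\sigma^2\le\sigma^{6/5}$. Let $b_N$ be the gradient of $\varphi\circ\theta_N$ at zero. Applying these estimates to $\theta$ and to $\theta_G$, we obtain
$$\varphi=\varphi(\theta_G)+b_N\cdot v+O(\sigma_N^{6/5})\quad\text{on }\{K\le\sigma_N^2\}. \tag{A.4}$$

Let $\theta^{i,s}$ maximize $sv_i-K$. By Lemma A.5, as $s\downarrow0$ we have $K(\theta^{i,s})=O(s^2)$, and $v(\theta^{i,s})/s$ tends to the $i$th unit vector. Evaluate (A.4) for $N$ and $2N$ at these points, with $s$ a small fixed multiple of $\sigma_{2N}$. This gives $b_N-b_{2N}=O(\sigma_N^{1/5})$.

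Thus $b_N$ has a limit $\dot\varphi$, bounded uniformly in $\varphi$, which may replace $b_N$ in (A.4). For small positive $K(\theta)$, choose $N$ with $\sigma_{2N}^2<K(\theta)\le\sigma_N^2$. If $K(\theta)=0$, let $N\to\infty$. For $K$ bounded away from zero the estimate is trivial. This proves (2.3) with $\varphi_G=\varphi(\theta_G)$.

By (2.3), $\dot\varphi_i=\lim_{s\downarrow0}(\varphi(\theta^{i,s})-\varphi_G)/s$, with quotients bounded by $c[\varphi]$. This gives uniqueness and the measurability of $S$. By dominated convergence, $\int S_i\,dG=-\lim K(\theta^{i,s})/s=0$. □

LEMMA A.7. *Assertion* (iii) *of Theorem* 2.1 *holds.*

PROOF. Choose $N$ as in (A.1). Put $u=n^{-1/2}\sum y_iu_i$ and $t=\tau_N(u)$, so that $\Lambda|t|_N\le cn^{1/7-1/2}\log n\to0$. Lemma A.3 and (A.1) give $|D\log A_{n,w}|\le c\Lambda$, and hence
$$\int e^{n(f+u-h(f+u))}d\xi=(1+O(n\varepsilon))A_{n,w}(t)=(1+o(1))A_{n,w}(0).$$
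By (2.2), the exponent on the left is $\sqrt n\,y\cdot v-nK-|y|^2/2+o(1)$, uniformly. Divide by the case $y=0$. □

### A.2. Lemmas for Theorem 2.2 and Remark 1

LEMMA A.8. *The expansion* (2.5) *holds a.s. for large $n$.*

PROOF. Put
$$g_{n,\theta}(x)=\frac{\ell_x(\theta)-\ell_x(\theta_G)-S(x)\cdot v(\theta)}{(K(\theta)+1/n)^{3/5}} .$$
Then $\eta_n=n(K+1/n)^{3/5}\int g_{n,\theta}\,d(G_n-G)$. By (2.3), $|g_{n,\theta}|\le cC$. Also, $g_{n,\theta}(x)$ is Lipschitz in $\theta$ with constant $cn^2C(x)$.

Almost surely $\max_{i\le n}C(X_i)\le\sqrt n$ for large $n$, and $\int_{C>\sqrt n}C\,dG\le cn^{-1/2}$. For fixed $\theta$, Bernstein's inequality gives
$$P\Big(\Big|\int_{C\le\sqrt n}g_{n,\theta}\,d(G_n-G)\Big|>n^{-1/2}(\log n)^2\Big)\le2e^{-c(\log n)^2}.$$
Sum over an $n^{-3}$-net of $\Theta$ and apply the Borel–Cantelli lemma. It follows that $\sup_\theta|\int g_{n,\theta}\,d(G_n-G)|\le cn^{-1/2}(\log n)^2$ a.s. for large $n$. □

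LEMMA A.9. *Let $\mu$ be a Radon measure with support $\mathcal X$ in a Euclidean space. Let $p_x(\theta)=p_\theta(x)$ be jointly continuous and holomorphic in $\theta$ on a fixed complex neighborhood of $[0,1]^d$, and positive on $[0,1]^d$. Let $|\cdot|_\Omega$ be the supremum norm on a relatively compact smaller neighborhood $\Omega$. Then* A2 *and* A3 *hold with a finite $\mathcal M$ and*
$$C(x)=c\Big(|p_x|_\Omega\big/\min_{[0,1]^d}p_x\Big)^k .$$

PROOF. Cauchy's estimates give the bound in A2, and $C$ is locally bounded. Let $\nu_1,\nu_2,\dots$ be the normalized restrictions of $\mu$ to a countable base of balls of $\mathcal X$. Let $\rho_m$ be the pseudometric defined by $\nu_1,\dots,\nu_m$, and let $\mathcal V$ be the closed span of the $p_x$ under $|\cdot|_\Omega$.

At a point of $\Theta\times\Theta$, consider the ideal of holomorphic germs generated by the $\ell_{\nu_j}(\theta)-\ell_{\nu_j}(\theta')$. By Krull's intersection theorem, it is closed under convergence of Taylor coefficients. It therefore contains each $\ell_x(\theta)-\ell_x(\theta')$, then the multiple $p_x(\theta)-p_x(\theta')$, and then $g(\theta)-g(\theta')$ for every $g\in\mathcal V$. By compactness, $\mathcal V$ is the union of the closed, convex, symmetric sets
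$$\{g\in\mathcal V:|g(\theta)-g(\theta')|\le m\rho_m(\theta,\theta')\text{ on }\Theta\times\Theta\}.$$
By Baire's theorem one of them contains a ball about zero. Hence $|p_x(\theta)-p_x(\theta')|\le c|p_x|_\Omega\,\rho_m(\theta,\theta')$. Dividing by $\min p_x$ gives A3. □

### A.3. Proof of Theorem 3.1

*The model.* Put $B=2^d$, and choose $\alpha<1/2$ with $B\alpha^{d-1}>1$. Take disjoint closed cubes $Q_0,\dots,Q_{B-1}$ of side $\alpha$ in the open unit cube. Take a smooth $\chi$ with values in $[0,1)$, compactly supported in the open unit cube and equal to $j/B$ on $Q_j$. Repeating the construction inside each cube gives $B^j$ cubes of generation $j$, of side $\alpha^j$. Let $\chi_Q$ be the copy of $\chi$ on $Q$, and put
$$y=\sum_{j\ge0}B^{-j}\sum_{Q\text{ of gen. }j}\chi_Q,\qquad z=\sum_{j\ge0}B^{-j}\sum_{Q\text{ of gen. }j}\sin^2(\pi B\chi_Q).$$
The $j$th terms have $C^{d-1}$ norm $O((B\alpha^{d-1})^{-j})$, so $y,z\in C^{d-1}$. Everywhere $z\ge0$. On the limiting Cantor set, $z=0$ and $y$ takes all values in $[0,1]$. This proves Property 1.

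The *shell* of a cube is the cube without its $B$ children. The shells cover $[0,1]^d$ up to a null set. On a shell of generation $j$ we have $y=y_Q+B^{-j}\chi_Q$, where $y_Q$ runs through $B^{-j}\{0,\dots,B^j-1\}$, and
$$z=B^{-j}\sin^2(\pi B^{j+1}y)\ge\operatorname{dist}(y,B^{-j-1}\mathbb Z)^2. \tag{A.5}$$

*The subsequence.* For given $i$ and $\eta>0$, the condition
$$\operatorname{dist}(a,B^{-j-1}\mathbb Z)\ge\eta(i-j)B^{-i}\qquad(0\le j<i) \tag{A.6}$$
fails on a subset of $(0,1)$ of measure at most $c\eta$. By Fatou's lemma, almost every $a$ satisfies it for some $\eta$ and infinitely many $i$. Take $n=B^{2i}$ along these $i$.

Put $Y=\sqrt n(y-a)$ and $W_n=\sqrt n(\bar X_1-a)$, where $(\bar X_1,\bar X_2)$ is the sample mean. The likelihood is proportional to
$$\exp(W_nY-Y^2/2)\,\exp(nz\bar X_2-nz^2/2).$$
The second factor equals one on $\{z=0\}$. With probability tending to one it is everywhere at most $e^{-c_0nz}$, where $c_0=|a'|/2$.

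*The limit.* Consider the contribution of generation $j=i+l$ to
$$\alpha^{-id}\int\exp(-Y^2/4-c_0nz)\,d\theta. \tag{A.7}$$
The ranges of $Y$ on these shells lie in consecutive intervals of length $B^{-l}$. So the suprema of $e^{-Y^2/8}$ over them sum to at most $c\max(1,B^l)$. For $l<0$, (A.5) and (A.6) give $Y^2/8+c_0nz\ge c\eta^2l^2$. The contribution is therefore at most $c\alpha^{ld}e^{-c\eta^2l^2}$ for $l<0$, and at most $c(B\alpha^d)^l$ for $l\ge0$. These bounds are summable and independent of $i$.

For fixed $l$ we have $nz=B^{i-l}\sin^2(\pi B\chi_Q)$. By dominated convergence, the part of (A.7) from $\{z>0\}$ tends to zero.

Let $\Pi_i$ be the image under $Y$ of $\alpha^{-id}1_{\{z=0\}}e^{-Y^2/4}d\theta$. These deterministic measures have bounded mass, so a subsequence converges vaguely to some $\Pi$. On a fixed positive fraction of each shell of generation $i$ we have $\chi_Q=0$. Hence $\Pi_i$ has two atoms in $[-1,1]$, one unit apart, with masses bounded below. The same is true of $\Pi$.

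Along the subsequence, $E_nY$ therefore converges in distribution to $\Psi'(W)$, where $W$ is nondegenerate normal and
$$\Psi(t)=\log\int e^{ts-s^2/4}\,\Pi(ds).$$
The function $\Psi'$ is continuous and strictly increasing. If $\Psi'(W)$ were normal, $\Psi'$ would be affine. Then $e^{-s^2/4}\Pi(ds)$ would be a multiple of a nondegenerate normal law, which has no atoms. This proves Property 2. □

### A.4. Proof of Theorem 4.2

Choose $N$ as in (A.1). By A3\* and Lemma A.1 there are $\tau(x)\in R^{J_N}$ with
$$\max_j|\tau_j(x)|\le cN^{d+1}C(x),\qquad\|\ell_x-\tau(x)\cdot e\|_\infty\le c\varepsilon C(x).$$
Selecting from a countable dense set makes $\tau$ measurable. Put $\Delta=\int\tau\,d(G_n-G)$. Summing the standard deviations of its coordinates gives $E|\Delta|_N\le cn^{-1/2}$. Also, $\|f_n-f-\Delta\cdot e\|_\infty\le c\varepsilon$ with probability tending to one.

Put $\Phi=A_{n,\varphi w}/A_{n,w}$, coordinatewise. Lemma A.3(b) and (A.1) give $|D^j\Phi|\le c\Lambda^j$. Let $E^g$ and $\operatorname{Cov}^g$ refer to the probability measure proportional to $e^{ng}d\xi$. If $t\in\mathcal T_N$ and $\|g-f-t\cdot e\|_\infty\le c\varepsilon$, the same lemma gives
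$$E^g\varphi=\Phi(t)+O(n\varepsilon). \tag{A.8}$$

Now let $|t|_N\le1/(2\Lambda)$ and $u=\ell_x/C(x)$. The function $s\mapsto E^{g+su}\varphi$ has derivative $n\operatorname{Cov}^g(\varphi,u)$ at zero, and second derivative $O(n^2)$. Take the difference quotient of (A.8) with step $s=n^{-11/5}$. The error is $O(n^2s+n\varepsilon/s)=O(n^{-1/5})$, so
$$n\operatorname{Cov}^g(\varphi,\ell_x)=D\Phi(t)\tau(x)+O(n^{-1/5})C(x). \tag{A.9}$$
Apply this to $(g,t)=(f,0)$ and $(f_n,\Delta)$. Since $D\Phi(\Delta)-D\Phi(0)=O_P(\Lambda^2n^{-1/2})=O_P(n^{-3/14})$, we get, uniformly in $x$ outside a null set,
$$|\psi_n(x)|\le cn^{1/7}C(x),\qquad|\hat\psi_n(x)-\psi_n(x)|\le O_P(n^{-1/5})C(x). \tag{A.10}$$

By (A.8) and Taylor's formula,
$$E_n\varphi-m_n=D\Phi(0)\Delta+O_P(n^{-5/7}).$$
By (A.9), $\psi_n-D\Phi(0)\tau$ is a deterministic function bounded by $cn^{-1/5}C$. Its integral against $G_n-G$ is $O_P(n^{-7/10})$, which proves (4.1).

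By (A.10), $n^{-1/2}\int|\psi_n|^3dG=O(n^{-1/14})$. Lindeberg's replacement argument gives the normal approximation for test functions with bounded third derivatives. Smoothing extends it uniformly to bounded Lipschitz functions.

Since $\int C^4dG<\infty$, the empirical covariance matrix of the $\psi_n(X_i)$ equals $\Sigma_n+O_P(n^{2/7-1/2})$. Replacing $\psi_n$ by $\hat\psi_n$ changes it by $O_P(n^{1/7-1/5})$. Hence $\hat\Sigma_n-\Sigma_n\to0$ in probability.

Finally, suppose that the eigenvalues of $\Sigma_n$ are bounded below. Lyapunov's theorem then applies to $\Sigma_n^{-1/2}\psi_n$. In operator norm, $\|\hat\Sigma_n^{1/2}-\Sigma_n^{1/2}\|\le\|\hat\Sigma_n-\Sigma_n\|^{1/2}$, so $\hat\Sigma_n^{-1/2}\Sigma_n^{1/2}\to I_q$ in probability. This gives the pivot. □
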